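# Online Personalized Mean Estimation under Arbitrary Drift and Adversarial Peers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $A$ agents who each receive one sample per step and must immediately estimate its mean. An unknown class of $n$ agents shares this mean, which may change arbitrarily between steps. The other agents may be a large majority and may send anything. No gap between classes is assumed. We give a polynomial-time spectral algorithm and determine the optimal speed-up over local estimation for long horizons. With simultaneous messages and homogeneous noise, it is $\Theta(n)$, as if the class were known. If the other agents can read the samples of the class before sending their own, it is $\Theta(\max\{1,n^2/A\})$. Our method also removes the logarithmic loss in online robust mean estimation under bounded covariance. In nonconvex learning with bounded gradient noise, it gives a linear speed-up even when most workers are Byzantine.

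## 1 Introduction

Devices that observe the same phenomenon can reduce their error by averaging their measurements, provided they know whom to average with. Asadi et al. (2022) formalized this question as *online personalized mean estimation*. Their algorithm nearly matches an oracle that knows the classes, under three conditions: the means are constant, the classes are well separated, and every agent reports truthfully. They left drifting means and personalized learning tasks open.

Drift is where collaboration matters most. With a constant mean, an isolated agent reaches any accuracy by waiting. With a mean that keeps changing, only the current samples of its peers can help. Drift is also unavoidable in learning, where the quantity to estimate is a gradient at a moving point.

In this work we drop all three conditions. We let agents broadcast their samples, and we measure the total squared error over $H$ steps, for $\sigma$-sub-Gaussian samples in $\mathbb R^d$. At constant confidence and up to absolute constants, the errors are as follows.

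| Setting | Total error divided by $\sigma^2$ | Lower bound |
|---|---|---|
| No collaboration | $Hd$ | |
| Class known | $Hd/n$ | |
| Simultaneous messages, homogeneous noise (this work) | $Hd/n+A^2/n^2$ | $Hd/n$ |
| Other agents send last (this work) | $HdA/n^2+A/n$ | $Hd\min\{1,A/n^2\}$ |

With simultaneous messages, an agent thus attains the oracle rate after paying a cost that does not depend on the horizon, the dimension or the drift. When the other agents send last, a class gains from collaboration exactly when its size is large compared to $\sqrt A$.

Our algorithm has two components. A random splitting rule divides the agents into cells of bounded spread and rarely separates two members of a class. A linear filter then follows, online, the averages of *all* large subsets of a cell at once. The algorithm never needs to identify the class.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the algorithm and Section 5 its guarantees. Section 6 extends the approach to changing classes, honest majorities and learning. Section 7 lists open questions.

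## 2 Related Work

Work following Asadi et al. (2022) has addressed scalability (Galante et al., 2024), privacy (Yakimenka et al., 2024) and unknown higher moments (Stankovic, 2026), for fixed distributions and truthful agents. Werner et al. (2023) combine personalization with Byzantine robustness under a separation condition. Blanchard et al. (2024) estimate many high-dimensional means offline.

If estimates could be delayed until time $H$, our problem would be close to list-decodable mean estimation in dimension $Hd$ (Charikar et al., 2017). For a fraction $\alpha\le1/2$ of inliers with bounded covariance, the optimal squared error there is of order $1/\alpha$ (Diakonikolas et al., 2018; Cherapanamjeri et al., 2020). These algorithms need all coordinates in advance.

The closest work is that of Kane et al. (2024), who introduced online robust mean estimation with a small fraction $\rho$ of malicious agents. Their efficient algorithm loses a factor $\log H$ compared to the offline $\ell_2$ error. Under bounded covariance this gives $O(\sqrt\rho\log H)$. They avoid the loss with inefficient algorithms under extra assumptions, chiefly a product structure. We obtain $O(\sqrt\rho)$ efficiently from bounded covariance alone, and we also handle an adversarial majority.

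Several of our tools have known antecedents. Spectral filtering is due to Diakonikolas et al. (2016). Recursive spectral splitting appears in Kannan et al. (2004) and in the multifilter of Diakonikolas et al. (2020). Our random threshold is the one used to prove Cheeger's inequality. Our estimation step minimizes a difference of quadratic forms, in the spirit of $H^\infty$ filtering (Hassibi et al., 1999). Using trusted data to choose from a list goes back to Charikar et al. (2017), and we do so with exponential weights (Leung and Barron, 2006).

## 3 Problem Setting

At each step $t=1,\dots,H$, every agent $l\in[A]$ broadcasts a message $x_l^t\in\mathbb R^d$. Each agent $a$ then outputs an estimate $\hat\mu_a^t$, which it cannot revise. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $c$ denotes absolute constants.

**Definition 1 (Class).** A set $\mathcal C$ of $n$ agents, fixed in advance, is a *class* if
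$$x_l^t=\mu^t+\xi_l^t\qquad(l\in\mathcal C),$$
with the following properties. Let $\mathcal F_t$ contain everything that precedes the draw of $(\xi_l^t)_{l\in\mathcal C}$. The mean $\mu^t$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the vectors $\xi_l^t$ are independent and satisfy
$$\mathbb E\big[e^{\langle v,\xi_l^t\rangle}\mid\mathcal F_t\big]\le e^{\sigma^2|v|^2/2}\qquad\text{for all }v.$$
The noise is *homogeneous* if, given $\mathcal F_t$, all $nd$ noise coordinates are independent and $\mathbb E[|\xi_l^t|^2\mid\mathcal F_t]$ is the same for all $l\in\mathcal C$.

Spherical Gaussian noise with a common variance is homogeneous. So is any scalar noise with a common variance. The mean $\mu^t$ may depend on the whole past, including earlier estimates.

**Definition 2 (Outsiders).** Agents outside $\mathcal C$ are called *outsiders*. They may collude and randomize. They are

- *rushing* if their messages at step $t$ may depend on $\mathcal F_t$ and on all current samples of the class;
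- *blind to $a$* if they may use all of this except the current sample $x_a^t$;
- *simultaneous* if their messages at step $t$ are $\mathcal F_t$-measurable.

Truthful agents of other classes, with independent noise, are simultaneous outsiders. The error of $a\in\mathcal C$ is
$$\mathrm{err}_a=\sum_{t=1}^H|\hat\mu_a^t-\mu^t|^2 .$$

**Remark 1 (Communication).** Asadi et al. (2022) allow one query of another agent's data per step. Under arbitrary drift, this yields at most two samples of $\mu^t$ and hence only a constant speed-up. We therefore allow broadcasts. Our results do not subsume their gap-dependent bounds for constant means.

## 4 Proposed Approach

### 4.1 Main Concepts

Let $X_t$ be the $A\times td$ matrix whose row $l$ is $(x_l^1,\dots,x_l^t)$. For $w\in\mathbb R^A$, put $x^t(w)=\sum_l w_lx_l^t$. For $S\subseteq[A]$, let $V_S$ be the set of vectors supported on $S$ whose entries sum to $0$, and $W_S$ the set of those whose entries sum to $1$.

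**Definition 3 (Spread).** The spread of $S$ at time $t$ is
$$\lambda_t(S)=\max\{|X_t^\top u|^2:\ u\in V_S,\ |u|\le1\}.$$
When it is positive, a maximizer $u$ is called a *leading direction*. It is a top eigenvector of the centered Gram matrix of $S$.

**Definition 4 (Random cut).** Let $u$ be a leading direction of $S$, let $m$ be a median of $(u_l)_{l\in S}$, and put $y_l=u_l-m$. Draw $\tau\in[\min_S y,\max_S y]$ with density proportional to $|\tau|$. The cut divides $S$ into $\{l:y_l<\tau\}$ and $\{l:y_l\ge\tau\}$.

### 4.2 Algorithm

> **Algorithm 1: SplitTrack** (parameter $\Lambda>0$)
>
> Start with the single cell $[A]$. For $t=1,\dots,H$:
>
> **Perceive.** Receive the messages $x_1^t,\dots,x_A^t$.
>
> **Split.** While some cell $S$ has $\lambda_t(S)>\Lambda$, apply a random cut to it. Let $S_a^t$ be the resulting cell of agent $a$.
>
> **Estimate.** Agent $a$ outputs $\hat\mu_a^t=x^t(w_a^t)$, where
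> $$w_a^t=\arg\min_{w\in W_{S_a^t}}\ \Big\{2\Lambda|w|^2-\sum_{s<t}|\hat\mu_a^s-x^s(w)|^2\Big\}.\tag{1}$$

The minus sign in (1) is deliberate. The rule leans towards the weightings that past estimates have served worst, so that none of them accumulates a large error. The weights may be negative.

Since $\lambda_t(S_a^t)\le\Lambda$, the objective is a strictly convex quadratic, and (1) is a linear system. Agents in the same cell have the same past estimates, so there is one system per cell. The past enters only through $X_tX_t^\top$ and the sums $\sum_s\langle x_l^s,\hat\mu_l^s\rangle$. A step therefore needs $O(A^2d)$ operations, plus eigenvector computations and linear solves of size at most $A$. There are at most $A-1$ cuts in total.

**Self-tuning.** A good value of $\Lambda$ depends on $n$. In **Auto-SplitTrack**, agent $a$ uses its own samples to choose it. Given a risk $\delta$, let $J=\lceil c\ln(AHd/\delta)\rceil$. For all $i,j\le J$, the agent runs a copy of SplitTrack with $\Lambda_j=2^j\sigma^2A$ on the messages of the *other* agents. Each copy uses its own randomness.

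The expert $e=(i,j,l)$ predicts the estimate $z_e^t$ of agent $l$ in copy $(i,j)$. Its prior weight is $\pi_e\propto2^{-i-j}$. The agent outputs
$$\hat\mu_a^t=\sum_e\pi_e^tz_e^t,\qquad \pi_e^t\propto\pi_e\exp\Big(-\frac1{4\sigma^2}\sum_{s\le t}|x_a^s-z_e^s|^2\Big).\tag{2}$$

### 4.3 Baselines

**Local estimation.** The agent outputs its own sample, with error of order $\sigma^2Hd$.

**Oracle.** The agent averages the samples of $\mathcal C$, with error of order $\sigma^2Hd/n$.

**Memoryless aggregation.** The agent applies some rule, such as a median, to the current messages only. For $d=1$, no such rule gains more than a constant factor. Indeed, let fair coins assign the agents to $\mathcal N(\sigma,\sigma^2)$ or $\mathcal N(-\sigma,\sigma^2)$. The other samples say nothing about the coin of agent $a$, so its expected error is $\Omega(\sigma^2)$ at every step.

## 5 Theoretical Analysis

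The analysis rests on three lemmas. Proofs are given in the appendix. The first lemma is deterministic and concerns the Estimate step.

**Lemma 1 (Tracking).** For every sequence of messages, every $a$ and $t$, and every $w\in W_{S_a^t}$,
$$\sum_{s\le t}|\hat\mu_a^s-x^s(w)|^2\le2\Lambda\big(|w|^2-1/A\big).$$

A bound of the same order would hold for the plain average over the final cell, if that cell were known from the start. Lemma 1 achieves it online, however many cuts occur.

It remains to show that the cell of $a$ retains much of its class. Call a leading direction $u$ of $S$, and the corresponding cut, *$\theta$-flat* if
$$\sum_{l\in\mathcal C\cap S}(u_l-\bar u)^2\le\theta,$$
where $\bar u$ is the average of $u$ over $\mathcal C\cap S$.

**Lemma 2 (Splitting).** Let $D$ be the number of ordered pairs of class members separated so far by $\theta$-flat cuts. Let $N_a$ be the current size of the cell of $a$. Then
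$$\Phi=D+9\sqrt{\theta n}\sum_{a\in\mathcal C}\sqrt{N_a}$$
is a supermartingale along the sequence of cuts. Its initial value is $9n^2\sqrt{\theta A/n}$.

So a class stays mostly together if all cuts are flat with $\theta$ a small multiple of $n/A$. This holds once $\Lambda$ is large enough. Let $\Xi_t$ be the $A\times td$ matrix with rows $(\xi_l^1,\dots,\xi_l^t)$ for $l\in\mathcal C$ and zero rows elsewhere. Define
$$\Lambda^\star(\theta,\delta)=\begin{cases}26\,\sigma^2\,\dfrac{n+Hd+\ln(1/\delta)}{\theta}&\text{for rushing outsiders,}\\[2ex] c_0\,\sigma^2\Big(Hd+\dfrac{A+\ln(1/\delta)}{\theta}\Big)&\text{for simultaneous outsiders and homogeneous noise,}\end{cases}$$
where $c_0$ is a large absolute constant.

**Lemma 3 (Flatness).** Let $\theta,\delta\in(0,1/2]$ and $\Lambda\ge\Lambda^\star(\theta,\delta)$. With probability at least $1-\delta$, both of the following hold:

- $\|\Xi_H\|^2\le\Lambda/2$;
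- for all $t\le H$ and all $S$ with $\lambda_t(S)>\Lambda$, every leading direction of $S$ is $\theta$-flat.

These lemmas give our main upper bound.

**Theorem 1 (Error of SplitTrack).** Let $\delta\in(0,1/2]$, $\theta=n\delta^2/(36^2A)$ and $\Lambda\ge\Lambda^\star(\theta,\delta/2)$. Then
$$\frac1n\sum_{a\in\mathcal C}\mathbb P\big(\mathrm{err}_a>9\Lambda/n\big)\le\delta .$$
For constant $\delta$ and the smallest admissible $\Lambda$, the bound $9\Lambda/n$ is

- $O\big(\sigma^2(HdA/n^2+A/n)\big)$ for rushing outsiders;
- $O\big(\sigma^2(Hd/n+A^2/n^2)\big)$ for simultaneous outsiders and homogeneous noise.

The same value of $\Lambda$ serves every class with at least $n$ members. The next result shows that both leading terms are optimal.

**Theorem 2 (Lower bounds).** Let $1\le n\le A$, and consider any algorithm, even one that sees all $H$ steps in advance. There is an instance with $|\mathcal C|\ge n$, noise $\mathcal N(0,\sigma^2I_d)$ and rushing outsiders such that
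$$\frac1{|\mathcal C|}\sum_{a\in\mathcal C}\mathbb P\Big(\mathrm{err}_a\ge\frac{\sigma^2Hd}{36}\min\Big\{1,\frac A{n^2}\Big\}\Big)\ge\frac14 .$$
With simultaneous outsiders, the same holds with threshold $\sigma^2Hd/(6n)$.

Fix a confidence level $\delta<1/4$. For rushing outsiders, the better of SplitTrack and local estimation is minimax optimal up to a constant when $Hd\ge n$. For simultaneous outsiders and homogeneous noise, SplitTrack is minimax optimal up to a constant when $Hd\ge A^2/n$. If the class is a constant fraction of the agents, its speed-up is of order $n$ in both models after $O(n/d)$ steps.

Theorem 1 averages over the class and requires a lower bound on $n$. Both restrictions disappear when an agent's current sample is hidden from the outsiders.

**Theorem 3 (Error of Auto-SplitTrack).** Let $a\in\mathcal C$, $n\ge2$ and $\delta\in(0,1/2]$, and put $\ell=\ln(1/\delta)$. Each of the following holds with probability at least $1-\delta$.

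(i) If the outsiders are blind to $a$, then
$$\mathrm{err}_a\le c\sigma^2\Big(\frac{A}{n^2}(Hd+n+\ell)+\ell\Big).$$

(ii) If they are simultaneous and the noise is homogeneous, then
$$\mathrm{err}_a\le c\sigma^2\Big(\frac{Hd}n+\frac A{n^2}(A+\ell)+\ell\Big).$$

## 6 Extensions

### 6.1 Changing Classes

Drift may also change who shares the mean of agent $a$. To handle this, we start new copies of SplitTrack at every step and let the experts in (2) switch between copies, as in Herbster and Warmuth (1998).

**Corollary 1.** Let $[H]$ be divided into $k$ unknown intervals $I_1,\dots,I_k$, fixed in advance. Suppose that during $I_r$, agent $a$ belongs to a class of size $n_r\ge2$ that satisfies the assumptions of Theorem 3(i) or (ii). Let $B_r$ be the corresponding bound for size $n_r$, horizon $|I_r|$ and risk $\delta/k$. A polynomial-time algorithm achieves
$$\mathrm{err}_a\le c\sum_rB_r+c\sigma^2(k-1)\ln H$$
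with probability at least $1-\delta$.

### 6.2 Honest Majority

When outsiders are few, a single estimate serves all agents. Combining Lemma 1 with the classical spectral filter gives a statement with no probabilistic assumption.

**Theorem 4 (Online robust mean estimation).** For every $s>0$, there is a deterministic polynomial-time online algorithm with the following property. Let $\rho\le1/4$, and let $\mathcal C$ be any set with $|\mathcal C|\ge(1-\rho)A$ and $\lambda_H(\mathcal C)\le s^2A$. Then
$$\sum_{t\le H}\Big|\hat\mu^t-\frac1{|\mathcal C|}\sum_{l\in\mathcal C}x_l^t\Big|^2\le81\,s^2\rho .$$

The condition on the spread holds whenever the trajectories of $\mathcal C$ have empirical covariance at most $s^2I$. They may be arbitrarily dependent across time. The order $s^2\rho$ is the optimal offline rate. The factor $\log H$ of Kane et al. (2024) is therefore unnecessary under bounded covariance.

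### 6.3 Personalized Learning

Let $f$ be $L$-smooth, with $f(\vartheta^1)-\inf f\le\Delta$. At step $t$, the iterate $\vartheta^t$ is broadcast. Each member of $\mathcal C$ computes the average of $b$ stochastic gradients. These are independent, unbiased, and within distance $\sigma$ of $\nabla f(\vartheta^t)$. We estimate $\mu^t=\nabla f(\vartheta^t)$ and set $\vartheta^{t+1}=\vartheta^t-\hat\mu^t/L$.

**Corollary 2.** Let $\epsilon^2\le L\Delta$. In any dimension, one can ensure $\frac1H\sum_t|\nabla f(\vartheta^t)|^2\le\epsilon^2$ with probability at least $0.9$, using the following numbers of stochastic gradients per agent.

(i) If the learner belongs to a class of size $n\ge2$ and keeps its own gradients private:
$$O\Big(\frac{A}{n^2}\cdot\frac{\sigma^2L\Delta}{\epsilon^4}+\frac An\cdot\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta}{\epsilon^2}\Big).$$

(ii) If the learner has no data and a fraction $\rho\le1/4$ of the agents are rushing outsiders:
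$$O\Big(\frac{\sigma^2L\Delta}{A\epsilon^4}+\frac{\rho\sigma^2}{\epsilon^2}+\frac{L\Delta}{\epsilon^2}\Big).$$

In the bounds of Allen-Zhu et al. (2021) and Karimireddy et al. (2021), the $\epsilon^{-4}$ term carries a factor $\rho^2+1/A$ and $\rho+1/A$ respectively. (The latter work assumes only bounded variance.) Those bounds give a constant speed-up when $\rho$ is constant. In (ii), Byzantine workers affect only a lower-order term. By (i), a linear speed-up persists even if 99% of the agents are Byzantine.

## 7 Conclusion

Collaborative estimation at the oracle rate is possible without constant means, separated classes or an honest majority. Its long-run cost depends on whether outsiders can react to the current samples of the class. Three questions remain.

**Short horizons.** We have not shown that the additive terms $A/n$ and $A^2/n^2$ are optimal, and we expect that they can be reduced for Gaussian noise.

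**Stronger moment assumptions.** Offline, Gaussian-like data allow an $\ell_2$ error well below $\sqrt\rho$. We do not know whether efficient online algorithms can match these rates up to a constant.

**Sparse communication.** Our algorithm needs broadcasts or a trusted coordinator. A version based on a few rounds of gossip per step would be useful in large networks.

## Appendix A. Proof of Lemma 1

We prove a weighted version, which Theorem 4 also uses. For a nonzero $p\in[0,1]^A$, let $W(p)=W_{\operatorname{supp}p}$ and $|w|_p^2=\sum_{l:p_l>0}w_l^2/p_l$. Let $X_{t,l}$ be row $l$ of $X_t$, and let $\bar X$ be the $p$-weighted average of the rows. Define $\lambda_t(p)$ as the top eigenvalue of
$$\sum_lp_l(X_{t,l}-\bar X)(X_{t,l}-\bar X)^\top .\tag{3}$$
If $p$ is the indicator of $S$, then $\lambda_t(p)=\lambda_t(S)$.

**Lemma 4.** Let $\mathbf 1=p^0\ge p^1\ge\cdots$ be nonzero weight vectors with $\lambda_t(p^t)\le\Lambda$. Let $\hat\mu^t=x^t(w^t)$, where $w^t$ minimizes
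$$G_t(w)=2\Lambda\big(|w|_{p^t}^2-1/A\big)-\sum_{s<t}|\hat\mu^s-x^s(w)|^2$$
over $W(p^t)$. Then for all $t$ and all $w\in W(p^t)$,
$$F_t(w):=2\Lambda\big(|w|_{p^t}^2-1/A\big)-\sum_{s\le t}|\hat\mu^s-x^s(w)|^2\ge0 .$$

*Proof.* Let $h$ be supported on $\operatorname{supp}p^t$, with entries summing to zero. For every unit vector $v$, Cauchy–Schwarz gives
$$\langle v,X_t^\top h\rangle=\sum_lh_l\langle v,X_{t,l}-\bar X\rangle\le|h|_{p^t}\sqrt\Lambda .$$
Hence
$$\sum_{s\le t}|x^s(h)|^2\le\Lambda|h|_{p^t}^2.\tag{4}$$
In particular, $G_t$ is a strictly convex quadratic on the affine space $W(p^t)$, and $w^t$ is well defined.

We argue by induction. We have $F_0\ge0$, because $|w|^2\ge1/A$ whenever $\sum_lw_l=1$. For $t\ge1$, we have $W(p^t)\subseteq W(p^{t-1})$ and $|w|_{p^t}\ge|w|_{p^{t-1}}$. Therefore $G_t(w^t)\ge F_{t-1}(w^t)\ge0$.

Write $w=w^t+h$. Expanding $G_t$ at its minimizer, where the linear term vanishes, gives
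$$G_t(w)=G_t(w^t)+2\Lambda|h|_{p^t}^2-\sum_{s<t}|x^s(h)|^2 .$$
Since $\hat\mu^t=x^t(w^t)$, we also have $F_t(w)=G_t(w)-|x^t(h)|^2$. By (4), $F_t(w)\ge G_t(w^t)\ge0$. ∎

Lemma 1 is the case where $p^t$ is the indicator of $S_a^t$.

## Appendix B. Proof of Lemma 2

Consider one cut of a cell $S$ of size $N$, and condition on everything before $\tau$ is drawn. If the cut is not $\theta$-flat, then $D$ is unchanged and $\Phi$ cannot increase. Assume it is $\theta$-flat.

Put $g(y)=y|y|/2$ and $Z=g(\max y)-g(\min y)>0$. The cut separates $a,l\in S$ with probability $|g(y_a)-g(y_l)|/Z$. Let $k=|\mathcal C\cap S|$ and $Q=\sum_{a\in\mathcal C\cap S}y_a^2$.

*Increase of $D$.* We have $|g(y)-g(y')|\le\frac12|y-y'|(|y|+|y'|)$. Flatness gives $\sum_{a,l\in\mathcal C\cap S}(y_a-y_l)^2\le2k\theta$. By symmetry and Cauchy–Schwarz, the expected increase of $D$ is at most
$$\frac1Z\sum_{a,l\in\mathcal C\cap S}|y_a-y_l|\,|y_a|\le\frac{\sqrt{2k\theta}\sqrt{kQ}}Z\le\sqrt{2\theta n}\,\frac{\sqrt{kQ}}Z .\tag{5}$$

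*Decrease of the cell sizes.* Let $N_a'$ be the new size of the cell of $a\in S$. Then
$$Z\,\mathbb E[N-N_a']=\sum_{l\in S}|g(y_a)-g(y_l)|.$$
Zero is a median of the numbers $g(y_l)$, which gives two lower bounds on this sum.

First, a median minimizes the sum of absolute deviations. So the sum is at least $\frac12\sum_ly_l^2=\frac12(1+Nm^2)\ge\frac12$, using $u\in V_S$ and $|u|=1$.

Second, at least $N/2$ agents $l$ satisfy $y_ay_l\le0$. So the sum is at least $Ny_a^2/4$.

Averaging the two bounds with weights $1/3$ and $2/3$ gives $\mathbb E[N-N_a']\ge(1+Ny_a^2)/(6Z)$. Since $\sqrt N-\sqrt{N_a'}\ge(N-N_a')/(2\sqrt N)$, we get
$$\sum_{a\in\mathcal C\cap S}\mathbb E\big[\sqrt N-\sqrt{N_a'}\big]\ge\frac{k+NQ}{12Z\sqrt N}\ge\frac{\sqrt{kQ}}{6Z}.\tag{6}$$

As $9/6\ge\sqrt2$, (5) and (6) show that $\Phi$ does not increase in expectation. Initially $D=0$ and $N_a=A$ for all $a$, which gives the stated initial value. ∎

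## Appendix C. Proofs of Lemma 3 and Theorem 1

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$. We also use three standard facts (Vershynin, 2018, Chapters 2 and 4).

- The unit sphere in dimension $k$ has a $\frac12$-net of size at most $5^k$. The norm $\|M\|$ is at most twice the maximum of $|M^\top z|$ over this net.
- It has a $\frac14$-net of size at most $9^k$. The norm $\|M\|$ is at most twice the maximum of $z^\top Mu$ over such nets. For symmetric $M$, one may use $|z^\top Mz|$ instead.
- If a real variable $\eta$ is $\sigma$-sub-Gaussian, then $\mathbb Ee^{\gamma(\eta^2-\mathbb E\eta^2)}\le e^{c\gamma^2\sigma^4}$ for $|\gamma|\le1/(c\sigma^2)$.

**Proof of Lemma 3.**

*Norm of the noise.* Fix a unit vector $z\in\mathbb R^{\mathcal C}$ and put $\eta^t=\sum_lz_l\xi_l^t$. Given $\mathcal F_t$, this vector is $\sigma$-sub-Gaussian. With an independent $G\sim\mathcal N(0,I_d)$,
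$$\mathbb E\big[e^{|\eta^t|^2/(4\sigma^2)}\mid\mathcal F_t\big]=\mathbb E\big[e^{\langle G,\eta^t\rangle/(\sqrt2\sigma)}\mid\mathcal F_t\big]\le\mathbb Ee^{|G|^2/4}=2^{d/2}.\tag{7}$$
Iterate over $t$, apply Markov's inequality, and take a union bound over a $\frac12$-net. With probability at least $1-\delta$,
$$\|\Xi_H\|^2\le16\sigma^2\Big(\tfrac{\ln2}2Hd+n\ln5+\ln\tfrac1\delta\Big)\le26\sigma^2\Big(n+Hd+\ln\tfrac1\delta\Big).\tag{8}$$

*Reduction.* Let $u$ be a leading direction of $S$, with $\lambda=\lambda_t(S)>\Lambda$. It is $\theta$-flat exactly when $\langle z,u\rangle\le\sqrt\theta$ for all unit $z\in V_{\mathcal C\cap S}$. Such a $z$ lies in $V_S$ and satisfies $X_t^\top z=\Xi_t^\top z$. The eigenvector equation gives
$$\lambda\langle z,u\rangle=\langle\Xi_t^\top z,X_t^\top u\rangle.\tag{9}$$

*Rushing outsiders.* The right side of (9) is at most $\|\Xi_H\|\sqrt\lambda$. By (8), $\|\Xi_H\|^2\le\theta\Lambda$, and both claims follow.

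*Simultaneous outsiders and homogeneous noise.* Put $R=A+\ln(3/\delta)$. Apply (8) with risk $\delta/3$. For $c_0$ large, this gives $\|\Xi_H\|^2\le\Lambda/2$.

Let $Y_t$ have rows $(x_l^s-\mu^s)_{s\le t}$ for $l\notin\mathcal C$ and zero rows on $\mathcal C$. For every $u'\in V_S$, we have $X_t^\top u'=\Xi_t^\top u'+Y_t^\top u'$. We bound the two resulting terms in (9).

Let $K_t=\sum_{s\le t}\mathbb E[|\xi_l^s|^2\mid\mathcal F_s]$. This does not depend on $l\in\mathcal C$, and $K_t\le\sigma^2Hd\le\Lambda/2$. For a fixed unit $z\in\mathbb R^{\mathcal C}$, the quantity $|\Xi_t^\top z|^2-K_t$ is a sum of $td$ martingale differences. Each is a centered square of a conditionally $\sigma$-sub-Gaussian variable. Ville's inequality and a $\frac14$-net give, with probability at least $1-\delta/3$,
$$\max_{t\le H}\|\Xi_t\Xi_t^\top-K_tI_{\mathcal C}\|\le c\sigma^2\big(R+\sqrt{RHd}\big)\le\sqrt\theta\,\Lambda/4 .\tag{10}$$
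Here $I_{\mathcal C}$ is the projection on $\mathbb R^{\mathcal C}$. The last step uses $R+\sqrt{RHd}\le2\sqrt\theta\,(R/\theta+Hd)$ and the choice of $c_0$.

Next, put $\gamma=\sqrt\theta/(32\sigma^2)$. The messages of the outsiders are fixed before the noise is drawn. So for fixed $u'$ and unit $z$, the process
$$\exp\Big(\gamma\langle\Xi_t^\top z,Y_t^\top u'\rangle-\tfrac12\gamma^2\sigma^2|Y_t^\top u'|^2\Big)$$
is a supermartingale. Take a union bound over all sets $S$, and over $z$ and $u'$ in $\frac14$-nets of the unit spheres of $\mathbb R^{\mathcal C}$ and $V_S$. There are at most $2^A9^{2A}\le e^{6A}$ choices. With probability at least $1-\delta/3$, all of them satisfy, for all $t$,
$$\langle\Xi_t^\top z,Y_t^\top u'\rangle\le\tfrac12\gamma\sigma^2|Y_t^\top u'|^2+6R/\gamma .$$
If $\lambda=\lambda_t(S)>\Lambda$, every unit $u'\in V_S$ satisfies $|Y_t^\top u'|\le\sqrt\lambda+\|\Xi_H\|\le2\sqrt\lambda$. Passing from the nets to the spheres gives
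$$\langle\Xi_t^\top z,Y_t^\top u\rangle\le4\gamma\sigma^2\lambda+12R/\gamma\le\sqrt\theta\,\lambda/4,\tag{11}$$
since $\Lambda\ge3072\,\sigma^2R/\theta$ for $c_0$ large.

Combining (9), (10) and (11) gives $(\lambda-K_t)\langle z,u\rangle\le\sqrt\theta\,\lambda/2$. Since $K_t\le\lambda/2$, we conclude that $\langle z,u\rangle\le\sqrt\theta$. ∎

**Proof of Theorem 1.** Let $E$ be the event of Lemma 3, which has probability at least $1-\delta/2$. Call $a\in\mathcal C$ *stranded* if $|\mathcal C\cap S_a^H|<n/2$.

Suppose $E$ holds and $a$ is not stranded. Let $w$ be uniform on $\mathcal C\cap S_a^H$, so that $|w|^2\le2/n$. By Lemma 1 and the triangle inequality,
$$\sqrt{\mathrm{err}_a}\le\sqrt{2\Lambda}\,|w|+|\Xi_H^\top w|\le3\sqrt{\Lambda/n}.\tag{12}$$

On $E$, all cuts are $\theta$-flat, so each stranded agent contributes more than $n/2$ ordered pairs to $D$. By Lemma 2,
$$\sum_{a\in\mathcal C}\mathbb P(E\text{ and }a\text{ is stranded})\le\frac2n\,\mathbb ED\le18n\sqrt{\theta A/n}=\frac{n\delta}2 .$$
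Adding the probability that $E$ fails proves the theorem. ∎

## Appendix D. Proof of Theorem 2

Let $K\ge1$ and $m=\lceil n/K\rceil$ be such that $mK(K+1)/2\le A$. Assign a group of $m$ agents to each pair $\{k,k'\}\subseteq\{0,\dots,K\}$, with distinct groups disjoint. The remaining agents send zero. Let $\mathcal C_k$ be the union of the groups whose pair contains $k$. It has $Km\ge n$ members.

Independently at each step, draw $\nu_0,\dots,\nu_K\sim\mathcal N(0,\sigma^2I_d/m)$, and draw $g_l\sim\mathcal N(0,\sigma^2I_d)$ for every agent. An agent $l$ in group $\{k,k'\}$ sends
$$x_l=\nu_k+\nu_{k'}+g_l-\bar g,$$
where $\bar g$ is the average of $g$ over its group.

Fix $k$. The vector $\nu_{k'}$ has the law of $\bar g$ and is independent of the residuals $g_l-\bar g$. Therefore the vectors $x_l-\nu_k$, for $l\in\mathcal C_k$, are i.i.d. $\mathcal N(0,\sigma^2I_d)$ and independent of $\nu_k$. Rushing outsiders know $\nu_k$ and recover each $\nu_{k'}$ from the average of group $\{k,k'\}$. They can then generate their own messages. So for every $k$, this same law of messages is a valid instance with class $\mathcal C_k$ and mean $\nu_k$.

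Let $a$ belong to group $\{k,k'\}$, and let $\mathrm{err}_{a,k}$ be its error against $\nu_k$. By the triangle inequality,
$$\max\{\mathrm{err}_{a,k},\mathrm{err}_{a,k'}\}\ge\frac14\sum_t|\nu_k^t-\nu_{k'}^t|^2 .$$
The right side has the law of $\frac{\sigma^2}{2m}\chi^2_{Hd}$, and the median of $\chi^2_{Hd}$ is at least $Hd/3$. With $B=\sigma^2Hd/(6m)$, we get
$$\mathbb P(\mathrm{err}_{a,k}\ge B)+\mathbb P(\mathrm{err}_{a,k'}\ge B)\ge\tfrac12 .$$
Summing over the agents in all groups shows that, for some $k$, the average of $\mathbb P(\mathrm{err}_{a,k}\ge B)$ over $a\in\mathcal C_k$ is at least $1/4$.

For $K=1$, we have $m=n$ and all outsiders send zero. This proves the simultaneous bound.

For the rushing bound, take $K=\max\{1,\min\{n,\lfloor A/n\rfloor-1\}\}$. Then $m\le2n/K$. If $K\ge2$, the groups use at most $n(K+1)\le A$ agents, so the choice is admissible. Finally, $K\ge\min\{n,A/(3n)\}$, and hence $1/m\ge\frac16\min\{1,A/n^2\}$. ∎

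## Appendix E. Proofs of Theorem 3 and Corollary 1

**Lemma 5.** Consider rule (2) with finitely many experts. Suppose $\xi_a^t$ is $\sigma$-sub-Gaussian given the past, $\mu^t$ and all $z_e^t$. Put $L_e^t=\sum_{s\le t}|z_e^s-\mu^s|^2$. With probability at least $1-\delta$, for all $B$,
$$\mathrm{err}_a\le3B+16\sigma^2\ln\frac1{\delta\,\pi\{e:L_e^H\le B\}} .$$

*Proof.* Put $r_e^t=z_e^t-\mu^t$ and $M_e^t=\sum_{s\le t}\langle\xi_a^s,r_e^s\rangle$. Define
$$P_t=\sum_e\pi_e\exp\Big(\frac{M_e^t}{2\sigma^2}-\frac{L_e^t}{4\sigma^2}\Big),\qquad Q_t=\sum_e\pi_e\exp\Big(-\frac{M_e^t}{2\sigma^2}-\frac{L_e^t}{8\sigma^2}\Big).$$
The process $Q_t$ is a supermartingale. The weights $\pi_e^t$ are proportional to the terms of $P_t$, so Jensen's inequality gives
$$P_t\exp\Big(\frac{|\hat\mu_a^t-\mu^t|^2}{8\sigma^2}\Big)\le P_{t-1}\sum_e\pi_e^{t-1}\exp\Big(\frac{\langle\xi_a^t,r_e^t\rangle}{2\sigma^2}-\frac{|r_e^t|^2}{8\sigma^2}\Big).$$
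The last sum has conditional expectation at most $1$. Hence $U=P_H\exp(\mathrm{err}_a/(8\sigma^2))$ satisfies $\mathbb EU\le1$, and so $\mathbb E\sqrt{UQ_H}\le1$. By Cauchy–Schwarz,
$$\sqrt{UQ_H}\ge\exp\Big(\frac{\mathrm{err}_a}{16\sigma^2}\Big)\sum_e\pi_e\exp\Big(-\frac{3L_e^H}{16\sigma^2}\Big).$$
Markov's inequality completes the proof. ∎

**Proof of Theorem 3.** The copies run on $A'=A-1$ agents, who include a class of size $n'=n-1\ge n/2$. Let $\theta=n'/(36^2A')$. Let $j\ge1$ be the smallest index with $\Lambda_j\ge\Lambda^\star(\theta,\delta/3)$, computed for $n'$ and $A'$. Let $I=\lceil\log_2(3/\delta)\rceil$. Both $j$ and $I$ are at most $J$. The event $E$ of Lemma 3 for $\Lambda_j$ has probability at least $1-\delta/3$, and it covers all copies with this parameter.

Let $\Phi_i$ be the potential of Lemma 2 for copy $(i,j)$. Its initial value is $n'^2/4$. Perform the cuts of the different copies one at a time. Each cut changes only one factor of $\prod_{i\le I}\Phi_i$, so this product is a supermartingale, even if the messages adapt to earlier cuts. With probability at least $1-2^{-I}\ge1-\delta/3$, some $i\le I$ therefore has $\Phi_i\le n'^2/2$ at the end.

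On $E$, not all class members are stranded in that copy. So one final cell contains at least $n'/2$ of them, and by (12) each has error at most $B=9\Lambda_j/n'$. The corresponding experts have total prior weight at least
$$\pi_{\min}=2^{-I-j}\,n'/(2A').$$

The outsiders are blind to $a$, and the copies do not use $x_a^t$. Lemma 5 thus applies with risk $\delta/3$ and gives
$$\mathrm{err}_a\le3B+c\sigma^2\big(j+\ln(A/n)+\ln(1/\delta)\big).$$
Since $B\ge9\cdot2^j\sigma^2A/n$, the terms $j$ and $\ln(A/n)$ are absorbed into $cB$. Finally, $\Lambda_j\le2\Lambda^\star(\theta,\delta/3)$. Substituting the two values of $\Lambda^\star$ proves (i) and (ii). ∎

**Proof of Corollary 1.** Start a full set of copies at every step. An expert is now a path. At step $1$ it draws $(i,j,l)$ from $\pi$. At each later step, with probability $1/H$, it moves to the copies started at that step and redraws $(i,j,l)$. The prediction of a path depends only on its last restart time and its current triple. So (2) can be computed in polynomial time by the forward recursion for this Markov chain.

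Apply the first three paragraphs of the previous proof to each interval, with risk $\delta/k$. Consider the paths that restart exactly at the interval boundaries and choose a good triple each time. Their error is at most the sum of the $k$ values of $B$. Their prior weight is at least $e^{-1}H^{-(k-1)}$ times the product of the $k$ values of $\pi_{\min}$. Lemma 5 with risk $\delta/3$ gives the claim. ∎

## Appendix F. Proofs of Theorem 4 and Corollary 2

**Proof of Theorem 4.** Put $\Lambda=6s^2A$ and start with $p=\mathbf 1$. At step $t$, repeat the following while $\lambda=\lambda_t(p)>\Lambda$. Let $v$ be a top unit eigenvector of (3), put $y_l=\langle v,X_{t,l}-\bar X\rangle$, and update
$$p_l\leftarrow p_l\Big(1-\frac{y_l^2}{\max_{k:p_k>0}y_k^2}\Big).$$
Each update sets at least one weight to zero, so there are at most $A$ updates. Then output the estimate of Lemma 4.

We first show that $\mathcal C$ never loses more weight than its complement. Let $P$ and $P'$ be their current total weights. If the claim holds so far, then $P\ge(1-2\rho)A$ and $P'\le\rho A$. Hence $P'/(P+P')\le1/3$.

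Let $T=\sum_{l\in\mathcal C}p_ly_l=-\sum_{l\notin\mathcal C}p_ly_l$. By Cauchy–Schwarz, $\lambda=\sum_lp_ly_l^2\ge T^2/P+T^2/P'$, so $T^2/P\le\lambda/3$. (If $P'=0$, then $T=0$.) Since $p\le\mathbf 1$,
$$\sum_{l\in\mathcal C}p_ly_l^2=\min_{m\in\mathbb R}\sum_{l\in\mathcal C}p_l(y_l-m)^2+\frac{T^2}P\le\lambda_H(\mathcal C)+\frac\lambda3\le\frac\lambda2 .$$
Thus $\mathcal C$ bears at most half of the weight removed by the update, and the claim persists. In particular, $p$ never vanishes.

At time $H$, take $w_l=p_l/P$ on $\mathcal C$ and $w_l=0$ elsewhere. Then $|w|^2\le|w|_p^2=1/P$, and $1/P-1/A\le4\rho/A$. Lemma 4 gives
$$\sum_t|\hat\mu^t-x^t(w)|^2\le48s^2\rho .$$
Let $w^0$ be uniform on $\mathcal C$. Then $w-w^0\in V_{\mathcal C}$ and $|w-w^0|^2=|w|^2-1/|\mathcal C|\le4\rho/A$. Therefore $\sum_t|x^t(w)-x^t(w^0)|^2\le4s^2\rho$. The result follows from the triangle inequality and $\sqrt{48}+2\le9$. ∎

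**Proof of Corollary 2.** Put $\sigma_b^2=\sigma^2/b$. By Hoeffding's lemma, the noise of each averaged gradient is $\sigma_b$-sub-Gaussian.

We use Theorem 3.5 of Pinelis (1994). If a Hilbert-valued martingale starts at zero and has increments bounded by constants whose squares sum to $\beta^2$, then its norm exceeds $r$ with probability at most $2e^{-r^2/(2\beta^2)}$. This applies to $\eta^t$ with $\beta=\sigma_b$. Integrating the tail gives
$$\mathbb E\big[e^{|\eta^t|^2/(4\sigma_b^2)}\mid\mathcal F_t\big]\le3 .$$
So (7) holds with $(\sigma,d)$ replaced by $(\sigma_b,4)$. The dimension enters (8) and Theorem 3(i) only through (7), so the same replacement is valid there.

In case (i), Theorem 3(i) gives, with probability at least $0.9$,
$$\mathrm{err}=O\big(\sigma_b^2(A/n+HA/n^2)\big).$$

In case (ii), use Theorem 4 with $s^2A=26\sigma_b^2(A+4H+\ln20)$. By (8), $\lambda_H(\mathcal C)\le\|\Xi_H\|^2\le s^2A$ with probability at least $0.95$. By Markov's inequality, the class average has error at most $20\sigma_b^2H/n$ with probability at least $0.95$. Together these give
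$$\mathrm{err}=O\big(\sigma_b^2(\rho+H/A)\big).$$

By smoothness,
$$f(\vartheta^{t+1})\le f(\vartheta^t)-\frac{|\mu^t|^2}{2L}+\frac{|\hat\mu^t-\mu^t|^2}{2L}.$$
Summing over $t$ gives $\sum_t|\nabla f(\vartheta^t)|^2\le2L\Delta+\mathrm{err}$. Take $H=\lceil4L\Delta/\epsilon^2\rceil$, and take the smallest integer $b\ge1$ for which the bound on $\mathrm{err}$ is at most $H\epsilon^2/2$. The number $bH$ of gradients per agent is then as stated. ∎
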